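# Expressive Numbers of ReLU Neural Networks with Many Outputs: A Minimum Cut Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum expressive number of a neural network architecture is the largest number of data that it can always fit exactly. For deep networks with labels in $\mathbb R^m$, the known constructions set aside $m$ neurons per layer to carry the labels. They cannot store labels in front of a layer narrower than the output, and they have almost no neurons to work with in a slightly wider layer. In this paper, we determine the maximum expressive number, up to an absolute constant factor, for every ReLU architecture that has no hidden layer of exactly $m$ neurons. If the last hidden layer is wider than the output, the answer is a minimum cut. It is the least value of $P/(m-a)$ over the layers with $a<m$ neurons, where $P$ is the number of weights after the layer and the input counts as $a=0$. For deep networks of width $O(m)$ whose narrow layers are not too close to $m$, the constant factor tends to $1$ as $m$ grows. The excluded width is a true exception, at which the formula can fail by a factor of order $m$.

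**Keywords:** Neural Network, Expressive Number, Memorization, Bottleneck, ReLU Activation Function

## 1 Introduction

Many neural networks return long vectors, such as images or scores for all words of a vocabulary. Their hidden layers are often narrower than their output. The sizes of these layers are fixed before training, so we would like to read off from the sizes alone how many data the network can fit.

Inoue [8, 9] made this question precise with the expressive number. For ReLU networks with two hidden layers of $a_1$ and $a_2$ neurons and $m$ outputs, he showed that any $a_1\lfloor a_2/m\rfloor$ data can be fitted, which is asymptotically optimal for $m=1$. His paper leaves two matters open. One is depth, for which he conjectured that the product of all hidden widths is the right order. The other is the output dimension: his lower bound degenerates when a hidden layer is narrower than the output, and he advised against such layers.

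Counting parameters already rules out the product of the widths (Section 2). However, the number of parameters is not the answer either. A layer of $a<m$ neurons passes only $a$ numbers for each datum, so the other $m-a$ must be stored in the weights after it. We show that, apart from two exceptions, this is the only obstruction.

For hidden widths $a_1,\dots,a_l$, put $a_0=0$, $a_{l+1}=m$ and

$$\Phi=\min_{\substack{0\le i\le l\\ a_i<m}}\ \frac{a_ia_{i+1}+a_{i+1}a_{i+2}+\dots+a_la_{l+1}}{m-a_i}.$$

The maximum expressive number $N^*$ has the following properties.

- If $a_l>m$ and no hidden width equals $m$, then $c\,\Phi\le N^*\le3\Phi$ with an absolute constant $c>0$ (Theorems 1 and 5). Nothing else is assumed about the depth, the widths or $m$.
- For deep networks of width $O(m)$ whose narrow layers are not too close to $m$, we have $N^*\sim\Phi$ (Theorem 7).
- If $a_l<m$, then $N^*=a_l+1$. If layers of width exactly $m$ are allowed, $N^*$ can be as small as $O(\Phi/m)$ (Theorem 2).

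The main work is in the lower bounds. To reach $\Phi$, a layer must store new numbers in its weights even when all its neurons are occupied by numbers stored earlier.

Section 2 reviews earlier work and Section 3 fixes the notation. We prove the upper bounds in Section 4 and the lower bounds in Section 5.

## 2 Related Work

The expressive number is also called memorization or interpolation capacity. Determining it is posed as a question in the survey [4]. Huang [7] used two sigmoid hidden layers to fit $N$ data, to any accuracy, with $O(\sqrt{Nm})$ neurons. Exact versions were given for ReLU by Yun, Sra and Jadbabaie [18] and by Inoue [9], and for analytic activations and generic data by Madden [10]. For scalar labels, width $a$ and depth $l$, the order is $a^2l$ [3, 15, 16]. Fitting all labels needs at least $Nm$ parameters [10, 16], which is incompatible with the product conjecture of [9]. Separated inputs with discrete labels need fewer parameters [14], but that is a different problem.

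The closest results concern deep networks with vector labels. Yun, Sra and Jadbabaie [18, Proposition 3.4] add up the contributions of disjoint pairs of layers, and reserve at least $m$ neurons in every layer after the first pair. Yang, Li and Wang [17] obtain the order $a^2l/m$ for constant width $a\ge7m+1$. Neither result passes partial labels through a layer narrower than the output, and neither gives the leading constant. We know of no earlier matching bounds for general widths. Narrow layers do appear in the capacity formula of Baldi and Vershynin [1], which counts the Boolean functions of a threshold network.

Our proofs borrow several ideas. Baum [2] lets one neuron serve as many data as it has inputs. Masked linear networks were studied in [5]. Passing from a full-rank Jacobian at zero output to all labels is a device used in [11], and our checksums are those of Reed–Solomon codes [13]. The appendix uses the max–min steps of Hanin and Sellke [6]. The proof of Theorem 2 (2) follows points backwards through the positive orthant, as does a minimum width argument in [12].

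## 3 Preliminaries

Let $\sigma(x)=\max\{0,x\}$, applied coordinatewise. An $(n,a_1,\dots,a_l,m)$ neural network computes $F_{l+1}\circ\sigma\circ F_l\circ\dots\circ\sigma\circ F_1$. Here the $F_j$ are affine maps between spaces of the listed positive dimensions, and $l\ge1$.

**Definition 1 (Expressive number [8])**
*The $(n,a_1,\dots,a_l,m)$ neural networks have **expressive number** $N$ if, for all distinct $x_1,\dots,x_N\in\mathbb R^n$ and all labels $f_1,\dots,f_N\in\mathbb R^m$, one of them maps every $x_p$ to $f_p$. The largest such $N$ is the **maximum expressive number** $N^*$.*

We use three known properties. The first two are stated in [9, Section 3], and the third follows from [9, Theorem 4].

**P-1** $N^*$ does not depend on $n$.

**P-2** $(n,k,m)$ neural networks have expressive number $k+1$.

**P-3** $(n,a_1,a_2,m)$ neural networks have expressive number $a_1\lfloor a_2/m\rfloor$.

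By P-1, we always take $n=1$ and $x_1<\dots<x_N$.

**Definition 2 (Cut number)**
*Put $a_0:=0$, $a_{l+1}:=m$, $w_j:=a_ja_{j+1}$ and $P_i:=\sum_{j=i}^lw_j$. An index $0\le i\le l$ is **narrow** if $a_i<m$. The **cut number** is*
$$\Phi:=\min_{i\text{ narrow}}\frac{P_i}{m-a_i}.$$

The convention $a_0=0$ reflects that the inputs carry no information about the labels.

**Definition 3 (Tables)**
*A **table** in $\mathbb R^D$ is a sequence $Z=(z_1,\dots,z_N)$ of vectors in $\mathbb R^D$. Its $ND$ entries are ordered coordinate by coordinate: the first coordinates of $z_1,\dots,z_N$, then their second coordinates, and so on. A **run** is a set of consecutive entries. We write $Z\xrightarrow{b_1,\dots,b_r}Z'$ if a neural network with hidden widths $b_1,\dots,b_r$ maps every $z_p$ to $z'_p$.*

Arrows can be concatenated, because consecutive affine maps merge, and their widths can be increased. On finitely many data, one neuron with a large bias reproduces any affine function of the previous layer up to a constant. We call this *copying*. In particular, $Z\xrightarrow{D}Z$.

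## 4 Upper Bound

We apply the usual count of parameters to the part of the network after a narrow layer.

**Theorem 1 (Upper bound)**
*We have $N^*\le(P_0+a_1+m)/m$, and $N^*\le(P_i+m)/(m-a_i)$ for every narrow $i\ge1$. In particular, $N^*\le3\Phi$.*

**Proof.**
Since $\sigma$ is positively homogeneous, we may assume that the incoming weights and bias of each hidden neuron form a unit vector. A neuron for which this vector is zero is replaced by one with zero outgoing weights. The parameters after layer $i\ge1$ then range over a manifold of dimension $P_i+m$.

Suppose that the networks have expressive number $N$. The $N$ outputs are a locally Lipschitz function of these parameters and of the $Na_i$ values in layer $i$. This function is onto $\mathbb R^{Nm}$. Locally Lipschitz maps do not increase Hausdorff dimension, so $Nm\le Na_i+P_i+m$.

For fixed inputs, the outputs are also a locally Lipschitz function of all normalized parameters. These have dimension $a_1+P_0+m$, which gives the first bound. Finally, $a_1\le P_0$ and $m\le P_i$ for all $i$. ∎

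In two situations there is a stronger, geometric obstruction.

**Theorem 2 (Exceptional widths)**

1. *If $a_l<m$, then $N^*=a_l+1$.*
2. *If $1\le i<l$, $a_i<m$ and $a_{i+1}=\dots=a_l=m$, then $N^*<(l-i+1)(m+1)$.*

**Proof.**
(1) All outputs lie in an affine subspace of dimension at most $a_l$, so $a_l+2$ affinely independent labels cannot be fitted. For the lower bound, copy the input up to layer $l-1$ and use P-2.

(2) Let $h=l-i$. Take full-dimensional simplices $S_0,\dots,S_h\subset\mathbb R^m$, each in the interior of the next, and use their vertices as labels. Suppose that a network fits them. We prove the following claim for $t=h,h-1,\dots,0$.

> For the data labelled by vertices of $S_0,\dots,S_t$, the values of $F_{i+t+1}$ are the images of the labels under one invertible affine map.

This is clear for $t=h$. Assume it for some $t\ge1$. Then the image of $F_{i+t+1}:\mathbb R^m\to\mathbb R^m$ affinely spans $\mathbb R^m$, so this map is invertible. Hence the values of these data in layer $i+t$ are also an invertible affine image of the labels. The image of $S_t$ lies in the closed positive orthant. So the images of $S_0,\dots,S_{t-1}$ lie in the open orthant, where $\sigma$ has changed nothing. This proves the claim for $t-1$.

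For $t=0$, the claim contradicts $a_i<m$. ∎

For example, $(n,m^2,m-1,m,m)$ neural networks with $m\ge2$ have $\Phi\ge m^2$ but $N^*\le2m+1$.

## 5 Lower Bound

We first reach $\Phi$ up to a constant factor. Then we obtain the leading constant for deep networks.

### 5.1 Arbitrary widths and depth

We build the table of labels one run at a time. When two consecutive layers have many spare neurons, P-3 writes a run directly.

**Lemma 3 (Writing)**
*Let $Z$ be a table in $\mathbb R^D$ with strictly increasing first coordinates, and let $Z'$ differ from $Z$ only in a run of $q$ entries. If $2D+24\le a\le N$, $2D+24\le a'$ and $q\le aa'/216$, then $Z\xrightarrow{a,a'}Z'$.*

**Proof.**
Let $b=\lfloor a/5\rfloor\ge a/6$ and $b'=\lfloor a'/5\rfloor\ge a'/6$, so that $q\le bb'/6$. Write $\lambda$ for the first coordinate.

Consider a rectangle consisting of $k$ coordinates and an interval $[p_0,p_1]$ of at most $b\lfloor b'/k\rfloor$ indices. By P-3, a $(1,b,b',k)$ network with input $\lambda$ computes $Z'-Z$ on this rectangle. Replace its output bias by an extra second-layer neuron of constant value $1$. Add the first-layer neurons $\sigma(\lambda_{p_0}-\lambda)$ and $\sigma(\lambda-\lambda_{p_1})$, and subtract a large multiple of their sum from the input of every second-layer neuron. The resulting network is unchanged on the interval and returns $0$ on all other data.

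If $q\le N$, two such rectangles with $k=1$ cover the run. If $q>N$, the run meets $k\le q/N+2\le3q/N$ coordinates. Then $b'/k\ge2N/b\ge2$, so $b\lfloor b'/k\rfloor\ge N$ and one rectangle suffices.

We copy $Z$ and add these corrections. This takes at most $D+2(b+2)\le a$ and $D+2(b'+1)\le a'$ neurons. ∎

Next, we treat layers that may have no spare neurons. For this we attach one extra coordinate to the labels.

Assume $m\ge1000$ and $N>m$. Choose $N$ distinct vectors in $\mathbb R^m$ that include all the labels. After an invertible linear change of the output coordinates, we can write them as $(\lambda_p,y^*_p)$ with $\lambda_1<\dots<\lambda_N$ and $y^*_p\in\mathbb R^{m-1}$. This numbering is unrelated to that of the inputs.

Let $g=\lfloor m/100\rfloor$. Divide $\{1,\dots,N\}$ into intervals of between $g$ and $2g$ indices, called *groups*. Let $\psi$ be a convex piecewise linear function with one knot strictly between the $\lambda$-values of each two consecutive groups, and no other knots. Put $t_p=\psi(\lambda_p)$. If $\psi_G$ is the affine piece of $\psi$ on a group $G$, then
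$$h_G(p):=t_p-\psi_G(\lambda_p)$$
is an affine function of $(\lambda_p,t_p)$. It is zero for $p\in G$ and positive otherwise.

**Definition 4 (Length)**
*A **table of length** $L$ is a table $(\lambda_p,t_p,y_p)_p$ with $y_p\in\mathbb R^{m-1}$ such that all entries of $(y_p)_p$ after the first $L$ are zero. We call $(\lambda_p,t_p)$ the **header**.*

By dropping zero coordinates, we regard such a table as lying in dimension $\lceil L/N\rceil+2$. To fit the labels, it suffices to send each input to the vector $(\lambda_p,t_p,y_p^*)$ of its label. These vectors form a table of length $N(m-1)$.

The idea of the next lemma is that the vectors of one group span only a small subspace. Further entries can be hidden in the directions that the group does not use, and a single neuron recovers one hidden entry for each member of the group.

**Lemma 4 (Unpacking)**
*Let $Nm/10\le L\le L'\le N(m-1)$. Suppose that $\lceil L'/N\rceil+2\le a\le N$ and $L'-L\le10^{-4}am$. Then for every table $Z'$ of length $L'$, there is a table $Z$ of length $L$ with $Z\xrightarrow{a}Z'$.*

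**Proof.**
Let $q=L'-L$, $d=\lfloor L/N\rfloor$ and $d'=\lceil L'/N\rceil$. Write $z'_p=(\lambda_p,t_p,u'_p,v'_p)$ with $u'_p\in\mathbb R^d$ and $v'_p\in\mathbb R^{d'-d}$. Obtain $(v_p)_p$ from $(v'_p)_p$ by setting the $q$ new entries to zero.

Split the new entries according to their coordinate, group and sign. This gives
$$v'_p=v_p+\sum_{\nu=1}^r\beta_\nu(p)\,e_\nu ,$$
where $e_\nu$ is a signed coordinate vector, and $\beta_\nu\ge0$ vanishes outside one group $G_\nu$. Since $g\ge0.009m$, we have
$$r\le2(q/g+2)\le a/45+4 .$$
Each group occurs as $G_\nu$ at most $2(q/N+2)\le m/15$ times.

For any group $G$, the linear functionals on $\mathbb R^d$ that vanish on $\{u'_p:p\in G\}$ form a space of dimension at least $d-2g\ge m/15$. So we can choose functionals $Q_\nu$ and vectors $U_\nu\in\mathbb R^d$ such that
$$Q_\nu(u'_p)=0\quad(p\in G_\nu),\qquad Q_\nu(U_\mu)=\delta_{\nu\mu}\quad(G_\mu=G_\nu).\tag{1}$$

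Define $Z$ by $z_p=(\lambda_p,t_p,u_p,v_p)$, where
$$u_p:=u'_p+\sum_\nu\beta_\nu(p)U_\nu .$$
This table has length $L$. Put $\rho_\nu(p)=Q_\nu(u_p)-Bh_{G_\nu}(p)$, which is an affine function of $z_p$. It equals $\beta_\nu(p)$ on $G_\nu$, and for large $B$ it is negative elsewhere. Thus $\sigma(\rho_\nu)=\beta_\nu$.

*Case $a>2(m+1)$.* Copy $Z$ and add the $r\le a/2$ neurons $\sigma(\rho_\nu)$. Then $Z'$ is an affine function of this layer.

*Case $a\le2(m+1)$.* Now $r\le m/15$. Choosing the $Q_\nu$ one after another, we can make all of them linearly independent. Extend them to a basis $Q_1,\dots,Q_d$, and let $U_1,\dots,U_d$ be the dual basis. Then (1) holds, and $Q_\nu(u_p)=Q_\nu(u'_p)+\beta_\nu(p)$ for all $p$ and all $\nu\le r$. Use the following neurons:

- two that copy the header;
- for $\nu\le r$, the neuron $\sigma(-\rho_\nu)=\beta_\nu-\rho_\nu=Bh_{G_\nu}-Q_\nu(u')$;
- for $r<\nu\le d$, one that copies $Q_\nu(u)=Q_\nu(u')$;
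- $d'-d$ that copy $v+\sum_{\nu\le r}Q_\nu(u)e_\nu=v'+\sum_{\nu\le r}Q_\nu(u')e_\nu$.

These are $d'+2\le a$ neurons. From them we recover affinely the header, then all $Q_\nu(u')$ and hence $u'$, and finally $v'$. ∎

**Theorem 5 (Lower bound)**
*There is an absolute constant $c>0$ such that $N^*\ge c\,\Phi$ whenever $a_l>m$ and no hidden width equals $m$.*

**Proof.**
We assume $m\ge1000$; smaller $m$ are treated in Appendix A.1. We fit any $N=\lfloor10^{-7}\Phi\rfloor$ data. This suffices because $N^*\ge1$. The proof has three steps.

Step 1: Choose the layer at which the construction starts.

Step 2: Distribute the entries among disjoint pairs of layers.

Step 3: Construct the network from the output backwards.

**Step 1** Call $j$ *free* if the first $j$ hidden layers, followed by an affine map, can send the inputs to any table in $\mathbb R^{m+1}$. Let $i_0\le l$ be the last index that is free or has $a_{i_0}<m/2$. If $i_0=l$, then $l$ is free and we are done. So assume $i_0<l$. Then
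$$m/2\le a_j<N\quad\text{and}\quad w_j\le3Nm\qquad(i_0<j\le l).\tag{2}$$
Indeed, $a_j\ge N$ would make $j$ free by P-2. If $j<l$ and $w_j\ge2N(m+1)$, then $a_{j+1}\ge2(m+1)$ and $a_j\lfloor a_{j+1}/(m+1)\rfloor\ge N$, so $j+1$ would be free by P-3. Also, $w_l=a_lm<Nm$. In particular, $N>a_l>m$.

**Step 2** Go through the indices $i_0<j\le l$ in order of decreasing $w_j$. Put $j$ into a set $J$ unless $j-1$ or $j+1$ is already there. We claim that
$$\sum_{j\in J,\ j>i}w_j\ \ge\ \frac{(m-a_i)\Phi}{6}\qquad\text{for every narrow }i\ge i_0.\tag{3}$$

We may replace $i$ by the last index in $[i,l]$ of least width, since this only strengthens the claim. Then $i<l$ and $a_i<a_{i+2}$, so $w_i<w_{i+1}$. Every $j>i$ belongs to $J$ or has a neighbour in $J$ of at least the same weight, and this neighbour cannot be $i$. So the left side of (3) is at least $P_{i+1}/3\ge P_i/6$, which proves the claim.

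For $j\in J$, let $q_j=\lfloor10^{-5}w_j\rfloor$. Since $w_j\ge m^2/4$, we have $q_j\ge10^{-5}w_j/2$. Define
$$L_i:=N(m-1)-\sum_{j\in J,\ j>i}q_j\qquad(i_0\le i\le l).$$
By (3), $L_i\le N(m-1)-4N(m-a_i)$ for narrow $i$. Every other hidden layer has $a_i\ge m+1$. Hence
$$L_i\le N(a_i-2)\quad(i>i_0),\qquad\text{and}\qquad L_{i_0}\le-Nm\ \text{ if }a_{i_0}<m/2.\tag{4}$$

**Step 3** Start with the target table of length $L_l=N(m-1)$ and move towards the input. The table required after layer $i$ has length $L_i^+=\max\{L_i,0\}$. An index $j\in J$ uses layers $j$ and $j+1$, or only layer $l$ if $j=l$. The unused layers copy the table, which is possible by (4).

Let $j\in J$. Put $L=L_{j-1}^+$, $L'=L_j^+$ and $D=\lceil L'/N\rceil+2\le m+1$. If $j<l$, then $L_{j+1}=L_j$. So by (4), each layer used by $j$ has at least $D$ neurons. Given a table of length $L'$, we must produce it from some table of length $L$.

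If $j<l$ and $a_j,a_{j+1}\ge2D+24$, truncate the table to length $L$ and apply Lemma 3.

Otherwise, either $j=l$ and $D=m+1$, or
$$m/2\le\min\{a_j,a_{j+1}\}<2D+24\le3m .$$
In both cases $D>m/4-12$. So (2) gives
$$L\ge N(D-3)-q_j\ge Nm/10 .$$
Let $a$ be the largest width used by $j$. Then $w_j\le3am$, so $L'-L\le10^{-4}am$. Apply Lemma 4 in a layer of this width, and copy in the other layer if there is one.

It remains to connect the inputs. If $i_0$ is free, the first $i_0$ layers send each input to the required vector.

Otherwise $a_{i_0}<m/2$. Let $i_1$ be the last index with $L_{i_1}\le0$. Then $i_1+1\in J$, so $i_1\notin J$. We stop the backward construction after layer $i_1$, where only the header is required. By (2) and (4),
$$\sum_{j\in J,\ j<i_1}q_j=L_{i_1}-L_{i_0}\ge Nm-q_{i_1+1}\ge2N .$$
Copy the input through the first $i_0$ layers. With Lemma 3 for $D=3$, the pairs $j\in J$ with $j<i_1$ write the header of the correct label next to each input. This completes the network. ∎

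Theorems 1, 2 (1) and 5 give the order of $N^*$ for every architecture without a hidden layer of width $m$. For example, $(n,m^2,m-1,m+1,m)$ neural networks have $N^*=\Theta(m^2)$. Compared with the example after Theorem 2, one additional neuron multiplies the maximum expressive number by a factor of order $m$.

### 5.2 The leading constant

We now store one number in almost every weight. Rather than reserving neurons for the numbers already stored, we move a few of these numbers aside whenever their neurons are needed.

**Lemma 6 (Storing in occupied layers)**
*Let $s,R,M,A_1,\dots,A_h$ be positive integers, and let $A=\max_jA_j$. Put $\omega_j=(A_j-1)A_{j+1}$ for $3\le j\le h-3$, and $\omega_j=0$ otherwise. Suppose that $R\ge6A^2$, $s\ge48A^2+5$ and*
$$\sum_j\omega_j\ge RM,\qquad\sum_{j\ge i}\omega_j\ge R(M-A_i)\quad(1\le i\le h).\tag{5}$$
*Divide $x_1<\dots<x_{Rs}$ into $R$ classes of $s$ consecutive points. Let $e_p\in\mathbb R^s$ be the coordinate vector that gives the position of $x_p$ in its class. Then for every table $Z$ in $\mathbb R^{sM}$,*
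$$(x_p,e_p)_p\xrightarrow{\,2s,\ s(A_1+13),\ \dots,\ s(A_h+13)\,}Z .$$

**Proof.**
The proof has three steps.

Step 1: Define a linear network in which each class switches off some units.

Step 2: Show that its output is zero and its Jacobian is invertible.

Step 3: Replace each unit by $s$ ReLU neurons.

**Step 1** Layer $0$ consists of one unit $o$ of value $1$. For $1\le j\le h$, layer $j$ has *channels* $1,\dots,A_j$ and twelve further units
$$o,\quad g^+,\quad g^-,\quad b_0,\quad b_{r,t}\ \ (r=1,2;\ t=1,\dots,4).$$
A unit that is on takes the weighted sum of the previous layer. A unit that is off takes the value $0$. The nonzero *base weights* between consecutive layers are the following, where $u$ denotes any channel present in the layer concerned.

- The edges $o\to o$, $o\to g^\pm$, $u\to u$, $u\to b_0$, $b_0\to u$ and $b_{r,t}\to b_{r,t+1}$ have weight $1$.
- The edge $g^\pm\to u$ has weight $\pm1$.
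- The edge $u\to b_{r,1}$ has weight $u^{r-1}$, and $b_{r,4}\to u$ has weight $u^r$.

The output consists of channels $1,\dots,M$ of layer $h$.

For each $j$, select $\omega_j$ edges $k\to k'$ with $k\ne k'$ from channels of layer $j$ to channels of layer $j+1$. We say that these edges have *time* $j$, and list them by increasing time. A *task* is a pair $(c,\kappa)$, where $1\le c\le M$ and $\kappa$ is a class. List the tasks lexicographically, and assign them in order to the last $RM$ selected edges. The weights of these edges are our variables $\theta\in\mathbb R^{RM}$. A task has the time of its edge.

The assignment has two properties.

(a) The times of two tasks of the same class differ by at least $6$. Indeed, the tasks are at least $R\ge6A^2$ places apart in the list, and each time has at most $A^2$ edges.

(b) If $(c,\kappa)$ has time $j<i$, then $c\le A_i$. Indeed, all selected edges of time at least $i$ are assigned to later tasks, and there are fewer than $R(M-c+1)$ of those. So (5) gives $M-A_i<M-c+1$.

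We now specify which units are on for the class $\kappa$. The unit $o$ is always on. Suppose that $(c,\kappa)$ has the edge $k\to k'$ of time $j$. Put
$$I=\{1,\dots,c-1\}\setminus\{k,k'\},\qquad\tau=c-1-|I|\in\{0,1,2\}.$$
The six layers $j-2,\dots,j+3$ form the *visit* of this task, and Table 1 lists the units that are on in them.

**Table 1:** Units that are on during a visit, besides $o$. The index $r$ ranges over $1\le r\le\tau$.

| layer | channels | other units |
|---|---|---|
| $j-2$ | $1,\dots,c-1$ | $g^+$ |
| $j-1$ | $I$ | $g^-$, $b_{r,1}$ |
| $j$ | $I\cup\{k\}$ | $b_{r,2}$ |
| $j+1$ | $I\cup\{k'\}$ | $b_{r,3}$ |
| $j+2$ | $I$ | $b_{r,4}$, $b_0$ |
| $j+3$ | $1,\dots,c$ | none |

Outside the visits of $\kappa$, only $o$ and channels $1,\dots,c$ are on, where $c$ is the number of its completed visits. The visits of one class are disjoint by (a), and all these channels exist by (b).

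**Step 2** Let $\theta=0$. In layer $j-1$ of a visit, the channels in $I$ have value $1$. In layer $j$, they have value $0$ and channel $k$ has value $-1$. In layer $j+1$, channel $k$ is off. All other values of channels and of units $b$ are zero. Hence every class has output zero.

Now consider the part of each value that is linear in $\theta$. A variable contributes to it only through an edge that leaves a unit with nonzero value at $\theta=0$. So between visits, the linear parts are passed on unchanged.

Let $y\in\mathbb R^{c-1}$ be the linear part of the channels at the start of the visit of $(c,\kappa)$. The units $b_{r,t}$ carry the checksums
$$\gamma_r=\sum_{u<c}u^{r-1}y_u\qquad(1\le r\le\tau).$$
In layer $j+1$, a channel $u\in I$ carries a linear part $\tilde y_u$, where $\tilde y_u-y_u$ involves only variables of times $j-1$ and $j$. Channel $k'$ is off or absent in layer $j$, so in layer $j+1$ it carries exactly $-\theta_{c,\kappa}$. Thus $b_0$ carries
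$$\gamma_0=\sum_{u\in I}\tilde y_u-\theta_{c,\kappa}.$$
At the end of the visit, the channels carry
$$y'_u=\tilde y_u+\sum_{r=0}^\tau\gamma_ru^r\qquad(1\le u\le c),$$
where we put $\tilde y_u=0$ for $u\notin I$.

Suppose that $y'=0$. The polynomial $\sum_r\gamma_ru^r$ vanishes at the $\tau+1$ points of $\{1,\dots,c\}\setminus I$, so all $\gamma_r$ are zero. It follows that $\tilde y=0$ and $\theta_{c,\kappa}=0$. If, in addition, all variables of times $j-1$ and $j$ vanish, then $y$ vanishes on $I$. The equations $\gamma_1=\dots=\gamma_\tau=0$ then form a Vandermonde system for its other $\tau$ entries, so $y=0$.

Now suppose that some $\theta\ne0$ makes the linear parts of all outputs zero. Take a task $(c,\kappa)$ of latest time with $\theta_{c,\kappa}\ne0$. By (a), the later visits of $\kappa$ involve only vanishing variables. Going back through them, we get $y'=0$ for the visit of $(c,\kappa)$. Hence $\theta_{c,\kappa}=0$, a contradiction. So the $RM\times RM$ Jacobian of the outputs at $\theta=0$ is invertible.

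**Step 3** Replace each unit by $s$ units, each base weight $b$ by $b$ times the $s\times s$ identity matrix, and each variable by an $s\times s$ matrix of variables. Give the point $x_p$ the input $e_p$. The outputs of one class then form $M$ matrices of size $s\times s$, whose columns belong to the points of the class.

At $\theta=0$ the outputs vanish. Their Jacobian consists of $s^2$ copies of the Jacobian of Step 2, one for each matrix position. By the inverse function theorem, the outputs cover a neighbourhood of zero. After scaling the output map, we obtain the given table $Z$. Fix the corresponding $\theta$.

It remains to realize the switches. In a given layer, at most $6A^2$ classes are in a visit. For the other classes, the switches depend only on the number of completed visits. This number changes at most once along the classes, because the completed tasks form an initial segment of the list. So the switches of a layer change at most $12A^2+1$ times along $x_1,\dots,x_{Rs}$.

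On the data, a step function of $x$ with one jump is a combination of two ReLU neurons. In each layer $j\ge0$, we copy $x$ and compute the step functions for the switches of layers $j$ and $j+1$. This takes at most $48A^2+5\le s$ neurons.

Consider a unit with weighted sum $\zeta$ and switch $\chi\in\{0,1\}$. For large $B$, on all data,
$$\chi\zeta=\sigma\bigl(\zeta+B(2\chi-1)\bigr)-B\chi .$$
The function $\chi$ is available both in the previous layer and in the present one, so each unit costs one neuron. Layer $0$ therefore needs at most $2s$ neurons, and layer $j\ge1$ needs at most $s(A_j+13)$. ∎

**Theorem 7 (Leading constant)**
*For all $K\ge2$ and $\varepsilon>0$, there is a constant $C$ with the following property. Suppose that $a_l>m$, and that all hidden widths are at most $Km$ and different from $m$. Let $\Delta=\min\{m-a_i: i\text{ narrow}\}$. If*
$$\Delta\ge C\max\{m^{2/3},\ m^2/\Phi\},$$
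*then $(1-\varepsilon)\Phi\le N^*\le(1+\varepsilon)\Phi$.*

**Proof.**
Since $\Delta\le m$, the hypothesis gives $m\ge C^3$ and $\Phi\ge Cm$. The upper bound follows from Theorem 1, because $a_1+m\le(K+1)m$ and $P_i\ge m^2$.

For the lower bound, assume $\varepsilon\le1/2$ and put $\eta=\varepsilon/6$. Constants in $O(\cdot)$ depend only on $K$ and $\varepsilon$. We choose $\delta>0$ small in terms of these, and then $C$ large. Let
$$s=\lfloor\delta\Delta\rfloor,\qquad R=\lceil(1-\varepsilon)\Phi/s\rceil,\qquad N=Rs,\qquad M=\lfloor m/s\rfloor-13 .$$
For large $C$ we have $s\ge\delta\Delta/2$, and therefore
$$Km\le N\le(1-3\eta)\Phi,\qquad sN\ge6K^2m^2,\qquad s^3\ge53K^2m^2.\tag{6}$$

Let $i_0$ be the last index with $a_{i_0}<\eta m$. The layers up to $i_0$ copy the input. We divide the remaining layers into a head, a middle and a tail.

The *head* consists of the next $h_1=2\lceil sN/\lfloor\eta^2m^2/216\rfloor\rceil$ layers. Their widths lie between $\eta m\ge2(s+1)+24$ and $N$. By Lemma 3, they compute the table $(x_p,e_p)_p$ of Lemma 6.

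The *tail* consists of the last $h_2=\lceil15sN/\lfloor10^{-4}m^2\rfloor\rceil$ layers. We check below that none of them is narrow. Since $sM\ge m-14s$, Lemma 4 lets them produce the target table from some table of length $N(sM-2)$. The latter lies in $\mathbb R^{sM}$.

It remains to apply Lemma 6 to the *middle*, with $A_j=\lfloor a_j/s\rfloor-13$ in the present numbering of the layers. Its first layer has at least $\eta m\ge2s$ neurons and serves as layer $0$. Since $A\le Km/s$, the conditions on $R$ and $s$ follow from (6).

Call $j$ *usable* if $i_0+h_1+4\le j\le l-h_2-3$. These are the indices that contribute to (5). At most $h_1+h_2+7=O(sN/m^2)$ indices in $[i_0,l]$ are not usable. Their weights $w_j$ sum to $O(sN)=O(\delta\Delta\Phi)$, which is at most $\eta\Delta\Phi$ for small $\delta$. Thus, for every narrow $i\ge i_0$,
$$\sum_{j\ge i\text{ usable}}w_j\ \ge\ P_i-\eta\Delta\Phi\ \ge\ (1-\eta)(m-a_i)\Phi\ >\ 0 .$$
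In particular, the head and the tail do not overlap, and no layer of the tail is narrow.

For usable $j$ and small $\delta$, we have $s^2\omega_j\ge(a_j-15s)(a_{j+1}-14s)\ge(1-\eta)w_j$. Since $N\le(1-\eta)^3\Phi$, we obtain
$$s^2\sum_{j\ge i\text{ usable}}\omega_j\ \ge\ \frac{N(m-a_i)}{1-\eta}\qquad(i\ge i_0\text{ narrow}).$$
For $i=i_0$, the right side is at least $Nm\ge s^2RM$. For a narrow layer of the middle, it is at least $N(m-a_i+s)\ge s^2R(M-A_i)$. For every other layer of the middle, $A_i\ge M$. So (5) holds, and the networks have expressive number $N\ge(1-\varepsilon)\Phi$. ∎

If the last narrow index is followed by $h$ hidden layers, then $\Phi\ge hm$. So the condition on $\Delta$ holds when $\Delta$ is at least a fixed fraction of $m$, and $m$ and $h$ are large. We give two examples.

- Networks with $l$ hidden layers of width $m+1$ have $N^*\sim lm$ as $l,m\to\infty$. They store asymptotically one real number per weight, although a finished label fills all but one neuron of a layer.
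- Fix $0<\alpha<1$. Take $h'$ layers of width $2m$, one layer of width $\lfloor\alpha m\rfloor$, and $h$ more layers of width $2m$. As $m,h\to\infty$,
$$N^*\sim4m\,\min\Bigl\{h'+h,\ \frac{h}{1-\alpha}\Bigr\}.$$
The layers in front of the bottleneck count fully until they make up a fraction $\alpha$ of the depth. Beyond that, they add nothing to the leading term.

## 6 Conclusion

We have determined the maximum expressive number, up to an absolute constant factor, for all ReLU architectures in which no hidden width equals the output dimension $m$. It is $a_l+1$ if the last hidden layer is narrower than the output, and it is of the order of the cut number $\Phi$ otherwise. For the deep networks of Theorem 7, it is asymptotic to $\Phi$. Thus the labels behave like a flow: each weight supplies one real number, and each neuron passes one real number per datum.

Two questions remain open. The first is a formula that includes layers of width exactly $m$. By Theorem 2, it must take the convex geometry of the labels into account. The second is the leading constant outside the range of Theorem 7, in particular when only a few layers follow a bottleneck.

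## A Appendix

### A.1 Proof of Theorem 5 for $m<1000$

Let $N=\lfloor c'\Phi\rfloor$ with a sufficiently small absolute constant $c'>0$. Let $i_0$ be the last narrow index, and copy the input up to layer $i_0$. All later hidden layers have at least $D=m+1$ neurons. If one of them has at least $N$ neurons, it produces the labels by P-2, and the rest copy them.

So assume $a_j<N$ for $i_0<j\le l$. Since $w_{i_0}\le w_{i_0+1}$ and $w_l<1000N$,
$$\sum_{i_0<j<l}w_j\ \ge\ \Phi/2-1000N\ \ge\ \Phi/3 .$$
Let $J$ consist of the even or of the odd indices in this sum, chosen so that $\sum_{j\in J}w_j\ge\Phi/6$.

We start from the table $(x_p,0)_p$ in $\mathbb R^D$ and correct its entries in order until it equals $(x_p,f_p)_p$. Entries not yet corrected may change arbitrarily. Put $T=2D+24\le2024$. For $j\in J$, layers $j$ and $j+1$ can correct at least $w_j/T^2$ further entries, or all the remaining ones:

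- If both widths are at least $T$, Lemma 3 corrects $\lfloor w_j/216\rfloor\ge w_j/T^2$ entries.
- Suppose that exactly one width $a$ is at least $T$. Three neurons give a hat function of $x$ that is nonzero at a single input. So this layer copies the table and corrects $\lfloor a/6\rfloor\ge w_j/T^2$ entries. The other layer copies.
- If both widths are below $T$, one entry suffices. To give a coordinate $y$ the value $f$ at $x_p$, replace it by
$$\min\bigl\{\max\{y,\ f+B(x-x_p)\},\ f-B(x-x_p)\bigr\}.$$
For large $B$, this leaves $y$ unchanged at $x_1,\dots,x_{p-1}$. The maximum and the minimum each take one neuron, while the other $D-1$ coordinates are copied.

The unused layers copy the table. The total allowance is at least $\Phi/(6T^2)\ge Nm$ entries, so all labels are fitted. ∎
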